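# The Price of Linear Smoothing in Semi-Supervised Learning on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic smoothness measures, such as the graph Laplacian, give predictions that are linear in the observed responses. Other measures give nonlinear predictions, which can be more accurate. We determine how large this advantage can be for noisy observations of a bounded signal. Suppose that smoothness is measured by arbitrary convex penalties on the absolute differences along the edges of an arbitrary graph, and that the minimax risk is $R$. We show that Laplacian smoothing on a suitable graph has risk $R^{2/3}$, up to logarithmic factors. For penalties of order $q\in[0,2]$ the exponent is $2/(4-q)$, and it is optimal for every $q$. A square root bound holds for all convex submodular measures. It also holds, with optimal exponent, against the Bayes rule of every attractive Markov random field. The proofs rest on a randomization experiment in which blocks of nodes, rather than single nodes, receive random values.

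*Keywords and phrases:* graph Laplacian, smoothness measure, linear minimax risk, submodularity, semi-supervised learning.

## 1. Introduction

In many applications a network is fully known, while a response of interest is recorded, with noise, at only some of its nodes. To predict it elsewhere one assumes that the underlying signal is smooth, and a smoothness measure says what this means. The most common measures are quadratic forms in a graph Laplacian. The alternatives include cut size, total variation, $q$-Laplacians, hypergraph penalties and Markov random fields.

Xu [2010] examined the Laplacian measures by comparing the true responses with randomly shuffled ones. On real networks the shuffled responses were sometimes smoother. Moreover, the measure that did better in this comparison did not always predict better. Two questions are left open by these findings. Can a randomization experiment tell us what accuracy a smoothness assumption permits? And if the appropriate measure is not quadratic, how much do we lose by using a quadratic one?

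We answer both questions for arbitrary graphs. Our starting point is to randomize by blocks, with each block too small to be estimated from the labels at hand. If such random signals pass the smoothness test, no method can predict well. Our main results are converses: if they do not pass, then a linear smoother predicts well. Together the two statements bound the risk of the best linear smoother by a power of the risk of the best method of any kind. Table 1 lists the powers.

**Table 1.** *If the best method has error $R$, some linear smoother has risk $R^\alpha$, up to logarithmic factors. In the last row, $R$ is the average excess log loss of the Bayes rule.*

| Smoothness assumption | $\alpha$ | Is $\alpha$ optimal? |
|---|---|---|
| Edge penalties of order $q\in[0,2]$ | $2/(4-q)$ | yes |
| Convex edge penalties, such as total variation | $2/3$ | yes, on the planar grid |
| Convex submodular measures | $1/2$ | open; at most $2/3$ is possible |
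| Attractive random fields | $1/2$ | yes |

Section 2 gives notation and reviews earlier work. Section 3 describes the block randomization experiment. Section 4 proves the risk bounds, first for edge penalties and then for submodular measures and random fields. The Appendix contains a supporting lemma and the examples that establish optimality.

## 2. Background

Let $V$ be a set of $n$ nodes and let $f\in[0,1]^n$ be the signal. Each node joins the labeled set $S$ independently with probability $p$, and we assume $m=pn\ge2$. The responses $Y_v$ are independent, and are either all $N(f_v,1)$ or all Bernoulli$(f_v)$. Our bounds hold for both models. The case $p=1$ is denoising on a graph.

The risk of an estimator $\hat f$ is $n^{-1}\mathbb E\|\hat f-f\|^2$. For $\mathcal F\subset[0,1]^n$, let $R(\mathcal F)$ be the minimax risk over all estimators. Put $\tilde Y_v=Y_v1\{v\in S\}/p$. A *linear smoother* is an estimator $P\tilde Y$ with a fixed matrix $P$, and $R_{\rm lin}(\mathcal F)$ is the minimax risk among these. Minimizing
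$$\|\tilde Y-Z\|^2+Z^T\Delta Z\tag{1}$$
over $Z$, with $\Delta$ a graph Laplacian, gives a linear smoother of the kind used by Zhou et al. [2004]. See also Belkin et al. [2004].

A smoothness measure $\Omega$ defines the class $\mathcal F=\{f:\Omega(f)\le1\}$, where the radius has been absorbed into $\Omega$. We consider two kinds of measures. A *pairwise measure of order* $q\in[0,2]$ has the form
$$\Omega(f)=\sum_{\{v,w\}}\psi_{vw}(|f_v-f_w|),\tag{2}$$
where each $\psi_{vw}:[0,1]\to[0,\infty]$ is nondecreasing, vanishes at $0$, and satisfies
$$\psi_{vw}(tx)\le t^q\psi_{vw}(x),\qquad 0<t\le1.\tag{3}$$
Weighted cut size (Blum and Chawla [2001]) has order $0$. Total variation, and any other choice of convex $\psi_{vw}$, has order $1$. The $q$-Laplacian penalty (El Alaoui et al. [2016]) has order $\min(q,2)$. Lipschitz constraints have order $2$.

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. A set $\mathcal D\subset[0,1]^n$ closed under both is a *sublattice*. A function $\Omega:\mathcal D\to[0,\infty)$ is *submodular* if
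$$\Omega(f\vee g)+\Omega(f\wedge g)\le\Omega(f)+\Omega(g).$$
This covers both Laplacian measures studied by Xu [2010], directed and hypergraph total variation (Hein et al. [2013]), and monotonicity on any partial order. For other uses of submodular measures see Guillory and Bilmes [2011] and Bach [2013].

The comparison of $R_{\rm lin}$ with $R$ has a long history. The two are close for ellipsoids (Pinsker [1980]) and for orthosymmetric quadratically convex sets (Donoho et al. [1990]). Juditsky and Nemirovski [2018] extend this, up to logarithms, to intersections of ellipsoids. On the other hand, the rates differ for $\ell_q$ balls with $q<2$ and for functions of bounded variation (Donoho and Johnstone [1994, 1998]). Sadhanala et al. [2016] establish a gap for total variation on grids of higher dimension. These gaps were computed for particular geometries. We know of no earlier bound on the gap that holds for every graph.

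## 3. Motivation: Block randomization experiment

Xu [2010] standardizes the smoothness of the true responses by its mean and standard deviation under resampling of single nodes. The resulting $z$-score does not involve $m$. Consider a balanced binary labeling of a path with $j=o(n)$ jumps. Its $z$-score is asymptotic to $-\sqrt n$ whatever the value of $j$. Yet such labelings are easy to predict when $j\ll m$, and can be impossible to predict when $j\gg m$. Randomizing single nodes tests the measure at a scale that the labels cannot resolve.

We therefore allow the scale to vary.

**Definition.** A *block randomization* is a random vector
$$Z=z_0+\sum_c\varepsilon_cg_c,\tag{4}$$
where $z_0$ is fixed, the vectors $g_c\ge0$ are fixed and have disjoint supports, and the $\varepsilon_c$ are independent and uniform on $\{0,1\}$. It *passes* the test $\mathcal F$ if
$$Z\in[\tfrac14,\tfrac34]^n\ \text{ always},\qquad p\|g_c\|^2\le\tfrac1{64}\ \text{ for all }c,\qquad \mathbb P(Z\in\mathcal F)\ge\tfrac78.$$
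The *block score* $B(\mathcal F)$ is the supremum of $n^{-1}\sum_c\|g_c\|^2$ over all block randomizations that pass.

The block score measures how much undetectable variation the smoothness measure tolerates. By the argument of Assouad [1983], it bounds the risk of every method from below.

**Lemma 3.1.** $R(\mathcal F)\ge B(\mathcal F)/16$.

**Proof.** Let the signal be a block randomization $Z$ that passes. In either noise model, flipping $\varepsilon_c$ changes the law of the data by a Kullback–Leibler divergence of at most $\frac{16}3p\|g_c\|^2\le\frac1{12}$. By Pinsker's inequality the total variation distance is below $1/4$. Any guess of $\varepsilon_c$ is therefore wrong with probability at least $3/8$. With probability at least $1/4$ it is wrong while $Z\in\mathcal F$.

Given $\hat f$, guess the value of $\varepsilon_c$ that fits $\hat f$ better on the support of $g_c$. A wrong guess implies a squared error of at least $\|g_c\|^2/4$ there. Summing over $c$ gives the result. $\square$

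In the next section we show that the block score also bounds the risk of linear smoothers from above.

## 4. Risk bounds for linear smoothers

We make no assumptions about degrees, weights or sparsity. Section 4.2 treats pairwise measures, and Section 4.3 treats submodular ones. The letter $C$ denotes a universal constant that may change from line to line. The smoothers depend on $\mathcal F$ and $p$, but not on the responses.

### 4.1. Preliminaries

We begin with two tools. The first reduces the construction of a smoother to approximation on average. For $0\preceq P\preceq I$ define
$$\mathcal L(P,f)=\frac1nf^T(I-P)f+\frac2m\operatorname{tr}P.$$

**Lemma 4.1.** *The risk of $P\tilde Y$ at $f$ is at most $\mathcal L(P,f)$. Let $\mathcal P$ be a compact set of orthogonal projections. Suppose that for each finitely supported distribution $\nu$ on $\mathcal F$, some $P\in\mathcal P$ has $\mathbb E_\nu\mathcal L(P,f)\le\epsilon$. Then some $P$ in the convex hull of $\mathcal P$ has $\mathcal L(P,f)\le\epsilon$ for all $f\in\mathcal F$.*

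**Proof.** The $\tilde Y_v$ are independent, with means $f_v$ and variances at most $2/p$. The first claim follows from $(I-P)^2\preceq I-P$ and $\operatorname{tr}P^2\le\operatorname{tr}P$. The function $\mathbb E_\nu\mathcal L(P,f)$ is affine in $P$ and in $\nu$, and the convex hull of $\mathcal P$ is compact. The second claim follows from the minimax theorem (Sion [1958]). $\square$

The second tool comes from circuit complexity. We include the short proof of the form we need.

**Lemma 4.2** (after Razborov [1992]). *Let $\mathcal A$ be the algebra of subsets of a finite set $M$ generated by $A_1,\dots,A_\ell$. Let $\lambda$ be submodular on $\mathcal A$, with $\lambda(\emptyset)=0$ and $\lambda(X)=\lambda(M\setminus X)$. If $X$ is uniform on $\mathcal A$, then*
$$\mathbb E\lambda(X)\le2\sum_i\lambda(A_i).$$

**Proof.** Symmetry and submodularity give $\lambda\ge0$, so $\lambda$ is subadditive. Since $X\setminus A=(X\cup A)\cap(M\setminus A)$,
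$$\lambda(X\cap A)+\lambda(X\setminus A)\le\lambda(X\cap A)+\lambda(X\cup A)+\lambda(A)\le\lambda(X)+2\lambda(A).$$
Let $X',X''$ be independent and uniform on the algebra generated by $A_1,\dots,A_{\ell-1}$. Then $X=(X'\cap A_\ell)\cup(X''\setminus A_\ell)$ is uniform on $\mathcal A$. Hence $\mathbb E\lambda(X)\le\mathbb E\lambda(X')+2\lambda(A_\ell)$, and the result follows by induction. $\square$

### 4.2. Pairwise measures

**Theorem 4.3.** *Let $\Omega$ be a pairwise measure of order $q\in[0,2]$, and let $\mathcal F=\{f\in[0,1]^n:\Omega(f)\le1\}$. Then*
$$\frac{B(\mathcal F)}{16}\le R(\mathcal F)\le R_{\rm lin}(\mathcal F)\le C\,B(\mathcal F)^{2/(4-q)}\log^5n.\tag{5}$$
*In particular, $R_{\rm lin}\le CR^{2/(4-q)}\log^5n$. The upper bound is attained by a symmetric matrix $P$ with nonnegative entries and unit row sums.*

The proof combines three known devices. We use greedy clustering in the manner of Mettu and Plaxton [2003], a max-stable embedding as in Andoni [2017], and the ball growing method of Awerbuch [1985]. Turning an embedding into smooth functions with disjoint supports is also the idea behind the higher order Cheeger inequalities of Lee et al. [2014].

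**Proof.** Write $B=B(\mathcal F)$. Only the last inequality in (5) needs proof. Constants belong to $\mathcal F$, so the single block $g=\mathbf 1/(8\sqrt m)$ shows that
$$B\ge1/(64m).\tag{6}$$

Fix a finitely supported $\nu$ on $\mathcal F$. Define the pseudometric $\delta(v,w)=(\mathbb E_\nu(f_v-f_w)^2)^{1/2}$, and let $N(v,s)$ be its closed balls. Put
$$\rho_v=\min\{s>0:\ ps^2|N(v,s)|\ge1\}.$$
Then $m^{-1/2}\le\rho_v\le1$. We first bound the loss of a block average in terms of these radii, and then bound the radii in terms of $B$.

*Step 1: a block average.* Visit the nodes in nondecreasing order of $\rho_v$. If an existing center lies within $4\rho_v$ of $v$, assign $v$ to it. Otherwise make $v$ a center. Let $P$ average over each resulting cluster. Then
$$\mathbb E_\nu f^T(I-P)f\le16\sum_v\rho_v^2.$$

The balls $N(c,\rho_c)$ around the centers are disjoint. Every $w\in N(c,\rho_c)$ has $\rho_w\ge\rho_c/2$. Indeed, otherwise $w$ was visited before $c$, and its center would lie within $3\rho_c$ of $c$. Consequently
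$$1\le p\rho_c^2|N(c,\rho_c)|\le4p\sum_{w\in N(c,\rho_c)}\rho_w^2.$$
Summing over centers gives $\operatorname{tr}P\le4p\sum_v\rho_v^2$.

Let $U_s=\{v:\rho_v>s\}$ and $u_s=|U_s|/n$. We have shown that
$$\mathbb E_\nu\mathcal L(P,f)\le\frac{24}n\sum_v\rho_v^2\le96\sum_su_ss^2,\tag{7}$$
where $s$ runs over the numbers $\frac12,\frac14,\dots$ that are at least $m^{-1/2}/2$. There are at most $C\log n$ of them. We now fix one such $s$.

*Step 2: a metric with small total penalty.* Let $L=4/s^2$ and $T=\lceil\log n\rceil$. Draw $f^{tj}$ independently from $\nu$ for $t\le T$ and $j\le L$, and put
$$d(v,w)=\max_{t,j}\ j^{-1/2}\,|f^{tj}_v-f^{tj}_w|.$$
Suppose that $\delta(v,w)>s$. The variable $X=4(f_v-f_w)^2/s^2$ lies in $[0,L]$ and has mean above $4$. Therefore
$$\sum_{j=1}^L\mathbb P(X>j)\ge\mathbb EX-1>3,$$
and $\mathbb P(d(v,w)\le s/2)\le e^{-3T}\le n^{-3}$. By a union bound we can fix a realization for which
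$$d(v,w)\le s/2\quad\Longrightarrow\quad\delta(v,w)\le s.\tag{8}$$

Each $f^{tj}$ belongs to $\mathcal F$. By (3),
$$\sum_{\{v,w\}}\psi_{vw}(d(v,w))\le T\sum_{j=1}^Lj^{-q/2}\le TL^{1-q/2}(1+\log L)=:\frac\Lambda2.\tag{9}$$
Since $L\le16m$, we have $1\le\Lambda\le Cs^{q-2}\log^2n$.

*Step 3: disjoint bumps.* Let $J=\lfloor\log_2n\rfloor+1\ge2$ and $a=s/(4J)$. Start with $U=U_s$, and repeat the following until $U$ is empty.

Choose $v\in U$ and let $U(i)=\{w\in U:d(v,w)\le2ai\}$. Take the least $i\ge0$ with $|U(i+1)|\le2|U(i)|$. It satisfies $i\le J-1$, because $2^J>n$. Call $U(i)$ a *core* with center $v$, and delete $U(i+1)$ from $U$.

The cores $K_c$ cover at least half of $U_s$, and distinct cores are more than $2a$ apart. Hence the vectors
$$g_c(w)=\big(a-d(w,K_c)\big)_+$$
have disjoint supports, and
$$\sum_c\|g_c\|^2\ge nu_sa^2/2.\tag{10}$$
The support of $g_c$ lies within $d$-distance $2aJ=s/2$ of its center $v$. By (8) it lies in $N(v,s)$, which has fewer than $1/(ps^2)$ nodes because $v\in U_s$. Thus
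$$p\|g_c\|^2\le a^2/s^2\le1/64.$$

Each $g_c$ is $1$-Lipschitz for $d$, and at most two of them differ across a given pair of nodes. So (9) gives $\sum_c\Omega(g_c)\le\Lambda$. The $g_c$ are nonnegative with disjoint supports, so for any index set $I$,
$$\Big|\sum_{c\in I}\big(g_c(v)-g_c(w)\big)\Big|\le\max_{c\in I}|g_c(v)-g_c(w)|.$$
It follows that
$$\Omega\Big(\tfrac12\mathbf 1+\sum_{c\in I}g_c\Big)\le\sum_{c\in I}\Omega(g_c).\tag{11}$$

*Step 4: a randomization that passes.* Sort the bumps in decreasing order of $\|g_c\|^2/\Omega(g_c)$. Let $I$ be the longest initial segment with $\sum_{c\in I}\Omega(g_c)\le1$. Together with the next bump, if there is one, $I$ carries at least a fraction $1/\Lambda$ of $\sum_c\|g_c\|^2$.

By (11), the randomization $\frac12\mathbf 1+\sum_{c\in I}\varepsilon_cg_c$ always lies in $\mathcal F$, and so it passes. With (10) this gives
$$B\ge\frac{u_sa^2}{2\Lambda}-\frac1{64m}.$$
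Using (6) and the bounds on $a$ and $\Lambda$, we obtain $u_ss^{4-q}\le CB\log^4n$. Since $u_s\le1$ and $(4-q)/2\ge1$,
$$u_ss^2\le(u_ss^{4-q})^{2/(4-q)}\le CB^{2/(4-q)}\log^4n.$$

We insert this in (7) and apply Lemma 4.1, with $\mathcal P$ the set of block averaging matrices. Their convex combinations are symmetric and nonnegative, with unit row sums. $\square$

The smoother can be written as Laplacian regularization. The matrix $\Delta=I-P$ is the Laplacian of the graph with weights $P_{vw}$. If $\hat Z$ minimizes (1), then $2\hat Z-\tilde Y=Q\tilde Y$ with $Q=P(2I-P)^{-1}$. We have $0\preceq Q\preceq P$ and $I-Q\preceq2(I-P)$, so this estimator has risk at most $2\mathcal L(P,f)$. At unlabeled nodes it is simply $2\hat Z$.

For $q=2$, which includes the unnormalized Laplacian measure, (5) says that the block score determines the minimax risk up to logarithmic factors. For $q=1$ it says that if any method achieves the rate $m^{-\beta}$, then Laplacian smoothing achieves $m^{-2\beta/3}$ up to such factors. Appendix A.2 shows that the exponent cannot be increased for any $q$.

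### 4.3. Submodular measures and attractive fields

A general submodular measure has no edges, so the construction above is not available. The following lemma replaces it. It builds smooth block randomizations out of arbitrary smooth signals, using only maxima and minima.

Given $f^1,\dots,f^\ell$, let $t^1\ge\dots\ge t^\ell$ be their coordinatewise order statistics. For $1\le j<\ell$, partition the nodes with $t^j_v>t^{j+1}_v$ according to the set $\{i:f^i_v\ge t^j_v\}$. For each part $c$, let $g_{jc}$ equal $t^j-t^{j+1}$ on $c$ and zero elsewhere. Define the block randomization
$$Z^j=t^{j+1}+\sum_c\varepsilon_cg_{jc}.$$

**Lemma 4.4.** *Let $\Omega\ge0$ be submodular on a sublattice $\mathcal D$. Let $f^1,f^2,\dots$ be independent draws from a finitely supported distribution on $\mathcal D$ with $\mathbb E\Omega(f^1)\le h$. For every integer $L\ge1$ there is an integer $\ell\in(L,2L]$ such that all $Z^j$ take values in $\mathcal D$ and*
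$$\sum_{j=1}^{\ell-1}\mathbb E\Omega(Z^j)\le3\ell h.$$

The proof is in Appendix A.1. We can now state the second main result. It says that a linear smoother works whenever the measure charges enough for random blocks.

**Theorem 4.5.** *Let $\Omega\ge0$ be submodular on a sublattice $\mathcal D\subset[0,1]^n$, and let $k\ge1$ be an integer. Suppose that every block randomization with values in $\mathcal D$ satisfies*
$$\sum_c\min\Big(1,\frac kn\|g_c\|_1\Big)\le\mathbb E\Omega(Z).\tag{12}$$
*Then for every $h\ge1$,*
$$R_{\rm lin}\big(\{f\in\mathcal D:\Omega(f)\le h\}\big)\le59\,\frac hk\log^2(2k)+\frac{2k}m.\tag{13}$$

**Proof.** Fix a finitely supported $\nu$ on $\{\Omega\le h\}$. Give $V\times[0,1)$ the uniform probability measure. For $x=(v,\zeta)$ put $\xi_f(x)=1\{f_v>\zeta\}$, and define
$$d(x,x')=\mathbb P_\nu\big(\xi_f(x)\ne\xi_f(x')\big).$$
Let $x_0,\dots,x_k$ be independent uniform points, and let $D=\min_{i\ge1}d(x_0,x_i)$. We bound $\mathbb ED$ by counting patterns, as in the packing arguments of Haussler [1995].

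Fix $\eta\in(0,1]$. Let $L=\lceil2\log(2k)/\eta\rceil\le4\log(2k)/\eta$, and take $\ell$ from Lemma 4.4. Draw $f^1,\dots,f^\ell$ from $\nu$, independently of the points. Call $\{i:\xi_{f^i}(x)=1\}$ the *type* of $x$.

For $1\le j<\ell$, the type of $(v,\zeta)$ has size $j$ exactly when $t^{j+1}_v\le\zeta<t^j_v$. It then equals $\{i:f^i_v\ge t^j_v\}$. So the types of size $j$ correspond to the blocks of $Z^j$, and have probabilities $\|g_{jc}\|_1/n$. There are at most two other types. By (12) and Lemma 4.4, the expected number of distinct types among the $k+1$ points is at most
$$2+\mathbb E\sum_{j,c}\min\Big(1,\frac{k+1}n\|g_{jc}\|_1\Big)\le2+6\ell h\le14Lh.$$

By exchangeability, $x_0$ shares its type with no other point with probability at most $14Lh/k$. A point at distance more than $\eta$ from $x_0$ shares its type with probability at most $e^{-\eta L}$. Therefore
$$\mathbb P(D>\eta)\le\frac{14Lh}k+ke^{-\eta L}\le\frac{57h\log(2k)}{k\eta}.$$
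Integrating over $\eta\ge1/(2k)$, and using the trivial bound below that, we get
$$\mathbb ED\le59\,\frac hk\log^2(2k).\tag{14}$$

Fix $x_1,\dots,x_k$ so that (14) holds for the average over $x_0$ alone. Let $\kappa(x)$ be a nearest point to $x$ among them. We have $f_v=\int_0^1\xi_f(v,\zeta)\,d\zeta$, and we approximate it by
$$\bar f_v=\int_0^1\xi_f\big(\kappa(v,\zeta)\big)\,d\zeta.$$
The vector $\bar f$ is a linear combination of $k$ fixed vectors, with coefficients $\xi_f(x_i)$. Its entries lie in $[0,1]$, so
$$\mathbb E_\nu\|f-\bar f\|^2\le\mathbb E_\nu\|f-\bar f\|_1\le n\,\mathbb ED.$$
The projection $P$ onto the span of the $k$ vectors thus has $\mathbb E_\nu\mathcal L(P,f)$ bounded by the right side of (13). Lemma 4.1, applied to the projections of rank at most $k$, completes the proof. $\square$

To verify (12) we use an elementary inequality, which is the source of the square root. For $\Lambda\ge1$ and $x\ge0$,
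$$\frac knx\le\frac p\Lambda x^2+\frac{\Lambda k^2}{4pn^2}.$$
Given $1\le r\le m$, take $k=\lceil\sqrt{mr}\,\rceil$, so that $k^2/(4m)\le r$. Summing over the disjoint supports gives
$$\sum_c\min\Big(1,\frac kn\|g_c\|_1\Big)\le\Lambda\Big[\sum_c\min\Big(1,\frac{p\|g_c\|^2}{\Lambda^2}\Big)+r\Big].\tag{15}$$
For this $k$ and any $h\le Cr$, the right side of (13) is at most $C\sqrt{r/m}\,\log^2m$.

**Corollary 4.6.** *Let $\mathcal D$ be a convex sublattice of $[0,1]^n$ containing $\frac12\mathbf 1$. Let $\Omega\ge0$ be convex and submodular on $\mathcal D$, with $\Omega(\frac12\mathbf 1)=0$. Then $\mathcal F=\{f\in\mathcal D:\Omega(f)\le1\}$ satisfies*
$$R_{\rm lin}(\mathcal F)\le C\sqrt{B(\mathcal F)+1/m}\,\log^2m\le C\sqrt{R(\mathcal F)+1/m}\,\log^2m.$$

**Proof.** Let $Z$ be a block randomization in $\mathcal D$. Put $\Lambda=8(1+\mathbb E\Omega(Z))$ and $\theta_c=\min\{1,\Lambda/(8\sqrt p\,\|g_c\|)\}$, and define
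$$Z'=\mathbb EZ+\sum_c(\varepsilon_c-\tfrac12)\theta_cg_c,\qquad Z''=\tfrac12\mathbf 1+\Lambda^{-1}\big(Z'-\tfrac12\mathbf 1\big).$$
Consider a copy of $Z$ whose bits agree with the $\varepsilon_c$ independently with probabilities $(1+\theta_c)/2$. Its conditional mean given the $\varepsilon_c$ is $Z'$. Convexity therefore gives $\mathbb E\Omega(Z'')\le\mathbb E\Omega(Z)/\Lambda\le1/8$.

By Markov's inequality and the choice of $\theta_c$, the randomization $Z''$ passes. Hence
$$\sum_c\min\big(1,p\|g_c\|^2/\Lambda^2\big)\le64mB(\mathcal F).$$
Let $r=1+mB(\mathcal F)$, which is at most $m$ because $B(\mathcal F)\le1/4$. By (15), the submodular function $520r(1+\Omega)$ satisfies (12). It is at most $1040r$ on $\mathcal F$. Theorem 4.5 and Lemma 3.1 give the result. $\square$

Finally we consider methods based on a probability model. A strictly positive density $\mu$ for the full response vector is *attractive* if
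$$\mu(y\vee y')\,\mu(y\wedge y')\ge\mu(y)\,\mu(y').$$
We assume that its marginal densities $\mu_S$ are finite. They are then attractive as well (Karlin and Rinott [1980]). Examples include all ferromagnetic Ising models, at any temperature and with any external fields or hidden nodes. The higher order fields of Djolonga and Krause [2015] are further examples.

Let $P_f^S$ be the true law of $Y_S$, and put
$$\mathcal K(f)=\mathbb E_S\,\mathrm{KL}(P_f^S\,\|\,\mu_S).$$
Suppose the responses in $S$ are revealed one at a time, and each is predicted by its conditional law under $\mu$. By the chain rule, $\mathcal K(f)$ is the expected total log loss in excess of that of an oracle who knows $f$. The model $\mu$ need not be correct.

**Corollary 4.7.** *For every attractive $\mu$ and every $1\le r\le m$,*
$$R_{\rm lin}\big(\{f\in[0,1]^n:\mathcal K(f)\le r\}\big)\le C\sqrt{r/m}\,\log^2m.$$

**Proof.** We first show that $\mathcal K$ is submodular. Couple the responses for all signals by writing $Y_v(f)=f_v+\gamma_v$ with $\gamma_v$ standard normal, or $Y_v(f)=1\{U_v\le f_v\}$ with $U_v$ uniform. The map $f\mapsto Y(f)$ preserves $\vee$ and $\wedge$. Hence $\mathbb E[-\log\mu_S(Y_S(f))]$ is submodular in $f$. It differs from $\mathcal K(f)$ by a sum of functions of single coordinates. So $\mathcal D=\{\mathcal K<\infty\}$ is a sublattice, and $\mathcal K$ is submodular on it.

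Now let the signal be a block randomization $Z$ in $\mathcal D$. Mutual information is the least average divergence from a fixed law, and the blocks are independent. Therefore
$$\mathbb E\mathcal K(Z)\ge\sum_cI(\varepsilon_c;\mathsf D_c),$$
where $\mathsf D_c$ denotes the data on the support of $g_c$, including which of its nodes are labeled.

Let $H_c$ be the Hellinger affinity between the two conditional laws of $\mathsf D_c$. The binary entropy of $\pi$ is at most $2\log2\sqrt{\pi(1-\pi)}$, so
$$I(\varepsilon_c;\mathsf D_c)\ge(1-H_c)\log2.$$
At one labeled node whose two means differ by $x\le1$, the affinity is $e^{-x^2/8}$ in the normal model. It is at most $\sqrt{1-x^2}$ in the Bernoulli model. Both are at most $1-x^2/9$, so $H_c\le\exp(-p\|g_c\|^2/9)$. It follows that
$$\sum_c\min(1,p\|g_c\|^2)\le14\,\mathbb E\mathcal K(Z).$$
By (15) with $\Lambda=1$, the function $14\mathcal K+r$ satisfies (12). We apply Theorem 4.5 with $h=15r$. $\square$

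The bounds in both corollaries depend on the number of labels but not on the size of the graph. Appendix A.2 shows that the square root in Corollary 4.7 is optimal. It also shows that both corollaries fail without their submodularity assumptions.

## 5. Conclusion

We have shown that a randomization experiment can predict accuracy, provided that it randomizes blocks at the scale set by the number of labels. For the unnormalized Laplacian measure, the block score gives the minimax risk up to logarithms. For the other measures in Theorem 4.3 and Corollary 4.6, it confines both the linear and the nonlinear minimax risk between two of its powers. Consequently, a polynomial rate for any method implies a polynomial rate for a linear smoother. Among convex edge penalties, total variation on the planar grid already gives the worst exponent.

The results have some limitations. The smoother comes from a minimax argument, and we have not given an efficient way to compute it. The graph in Theorem 4.3 is generally different from the graph that defines $\Omega$. We have not optimized the logarithmic factors. We also do not know whether the exponent $1/2$ in Corollary 4.6 can be raised to $2/3$.

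## APPENDIX

### A.1. Proof of Lemma 4.4

Lemma 4.2 uses complements of sets, while a sublattice offers only maxima and minima. We obtain complements by leaving out one sample. This resembles the way Berkowitz [1982] simulates negation on a slice of the Boolean cube.

**Proof.** Let $\Phi_\ell=\sum_{j=1}^\ell\Omega(t^j)$ and $\phi(\ell)=\mathbb E\Phi_\ell$. The order statistics can be reached by repeatedly replacing two vectors with their maximum and minimum. So they lie in $\mathcal D$, and $0\le\phi(\ell)\le\ell h$. Since
$$\sum_{\ell=L+1}^{2L}\big[\phi(\ell-1)-\phi(\ell)\big]\le\phi(L)\le Lh,$$
we can fix $\ell\in(L,2L]$ with
$$\phi(\ell-1)-\phi(\ell)\le h.\tag{16}$$

Condition on the samples and fix $j<\ell$. Let $M_j=\{v:t^j_v>t^{j+1}_v\}$ and $A_{ij}=\{v\in M_j:f^i_v\ge t^j_v\}$. For $X\subset M_j$, let $t_j[X]$ equal $t^j$ on $X$ and $t^{j+1}$ elsewhere. Checking each coordinate gives two facts:

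(a) $t_j[A_{ij}]=(f^i\wedge t^j)\vee t^{j+1}$.

(b) $t_j[M_j\setminus A_{ij}]$ is the $j$th order statistic of the $\ell-1$ samples other than $f^i$.

Both vectors lie in $\mathcal D$, and $X\mapsto t_j[X]$ takes unions and intersections to maxima and minima. Hence $t_j[X]\in\mathcal D$ for every $X$ in the algebra $\mathcal A_j$ generated by $A_{1j},\dots,A_{\ell j}$. Moreover, $Z^j=t_j[X]$ with $X$ uniform on $\mathcal A_j$.

The function
$$\lambda_j(X)=\Omega(t_j[X])+\Omega(t_j[M_j\setminus X])-\Omega(t^j)-\Omega(t^{j+1})$$
satisfies the assumptions of Lemma 4.2. Averaging over the random bits, we get
$$\mathbb E_\varepsilon\Omega(Z^j)\le\tfrac12\big[\Omega(t^j)+\Omega(t^{j+1})\big]+\sum_{i=1}^\ell\lambda_j(A_{ij}).\tag{17}$$

It remains to sum over $j$. By (a) and submodularity,
$$\Omega(t_j[A_{ij}])-\Omega(t^{j+1})\le\Omega(f^i\wedge t^j)-\Omega(f^i\wedge t^{j+1}).$$
The right side telescopes to $\Omega(f^i)-\Omega(t^\ell)$. By (b), $\sum_j\Omega(t_j[M_j\setminus A_{ij}])=\Phi^{(i)}$, where $\Phi^{(i)}$ is the analogue of $\Phi_\ell$ with $f^i$ left out. Thus
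$$\sum_{j=1}^{\ell-1}\lambda_j(A_{ij})\le\Omega(f^i)+\Phi^{(i)}-\Phi_\ell.$$
By (16) the right side has expectation at most $2h$. Summing (17) over $j$ and taking expectations gives the bound $\phi(\ell)+2\ell h\le3\ell h$. $\square$

### A.2. Optimality of the exponents

All the examples use normal noise and $p=1$. We rely on the usual formula for the linear Bayes risk. If $f$ is random in $\mathcal F$ and $\mathbb Eff^T$ has eigenvalues $\sigma_i$, then
$$R_{\rm lin}(\mathcal F)\ge\frac1n\sum_i\frac{\sigma_i}{1+\sigma_i}.\tag{18}$$

*Theorem 4.3, for every $q$.* We realize the $\ell_q$ ball of Donoho and Johnstone [1994] on a graph. Take $k\ge2$ groups of $k$ nodes and one hub group of $k^2$ nodes, so that $n=2k^2$. Force $f$ to be constant on each group by infinite penalties. Join each small group to the hub by one edge with penalty $x^q1\{x>0\}$. In terms of the group values, the class is
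$$\sum_c|\theta_c-\theta_0|^q\le1,$$
where the sum counts the nonzero terms if $q=0$. Taking $f$ to be the indicator of a uniformly chosen small group, (18) gives $R_{\rm lin}\ge1/(4k)$.

For a nonlinear estimator, estimate $\theta_0$ by the hub mean. Estimate each $\theta_c-\theta_0$ by hard thresholding the difference of group means at $2\tau$, where $\tau=4\sqrt{\log k/k}$. Clip the resulting group values to $[0,1]$.

With probability at least $1-2k^{-3}$, every difference has noise at most $\tau$. Its estimation error is then at most $\min(|\theta_c-\theta_0|,3\tau)$. The squares of these errors sum to at most $(3\tau)^{2-q}$. Hence
$$R\le2k^{-2}+k^{-1}(3\tau)^{2-q}+2k^{-3}\le Ck^{-(4-q)/2}\log k.$$
So $R_{\rm lin}\ge R^{2/(4-q)}/(C\log n)$, while $R$ tends to zero polynomially in $n$. No larger exponent is possible.

*The planar grid.* Let $n=b^6$ with $b$ even. Let $\mathcal F$ consist of the $[0,1]$-valued signals on the square grid with total variation at most $\sqrt n$. Hütter and Rigollet [2016] show that total variation denoising has risk $n^{-1/2}$ on this class, up to logarithmic factors.

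Divide the grid into $b^4$ squares of side $b$. Let $f$ be the indicator of $b^2/4$ of them, chosen uniformly. Then $f\in\mathcal F$, and its covariance has $b^4-1$ eigenvalues above $1/5$. By (18), $R_{\rm lin}\ge n^{-1/3}/C$, so the exponent $2/3$ is attained.

*Corollary 4.7.* Return to the groups of the first example. Set $\theta_0=0$ and let the other $\theta_c$ be independent Bernoulli$(1/k)$. Let $\mu$ be the resulting density of $Y$. Its logarithm is a sum of functions of single coordinates and of convex functions of the group totals, so $\mu$ is attractive.

The indicator of any one small group has prior probability at least $1/(ek)$, so it has $\mathcal K(f)\le r=1+\log k$. As before,
$$R_{\rm lin}(\{\mathcal K\le r\})\ge\frac1{4k}\ge\frac{\sqrt{r/m}}{C\sqrt{\log m}}.$$

*Submodularity is needed.* Let $\mathcal F$ consist of the $n$ rows of a Hadamard matrix, recoded to $\{0,1\}$. Under the uniform distribution on $\mathcal F$, the covariance has $n-1$ eigenvalues equal to $1/4$. So $R_{\rm lin}\ge(n-1)/(5n)$. Yet the uniform mixture $\mu$ has $\mathcal K(f)\le\log n$ on $\mathcal F$. Likewise, thresholding in the Hadamard basis has risk $O(\sqrt{\log n/n})$ on the convex hull of $\mathcal F\cup\{\frac12\mathbf 1\}$.
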